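\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The Rate of Convergence of the Capacity of the Gaussian\\ Single Source Multiple Relay Single Destination Mesh Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong and Motani showed that the capacity of a Gaussian network with one source, one destination and $K$ full-duplex relays tends to the broadcast cut-set bound as the relay powers grow. We determine the order of the remaining gap. The channel gains are fixed, all source links and all relay--destination links are nonzero, and the inter-relay gains are arbitrary. For every $K$, the gap is $\Theta(1/P_{\min})$, where $P_{\min}$ is the smallest relay power. In contrast, compress-forward and noisy network coding, with Gaussian inputs and quantizers and no time sharing, leave a gap of order at least $P^{-1/K}$ at a common relay power $P$. When the power of one relay grows more slowly than the powers of all the others, we also find the exact leading constant of the gap. For achievability, the relays send additive shares of the sufficient statistic modulo a lattice, so that inter-relay interference cancels without being decoded. The converse rests on an asymptotically sharp information inequality that holds for arbitrary codebooks.
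\end{abstract}

\section{Introduction}

In a wireless mesh network, a client with little power is helped by routers with much more. The basic model is the Gaussian multiple relay channel \cite{ceg,kgg}. Its capacity is unknown in general, and a recent preprint constructs a Gaussian relay network whose capacity is not computable \cite{wyd}. It is therefore natural to look for regimes in which precise statements can be made.

Ong and Motani \cite{om} identified one such regime, the single source multiple relay single destination (SSMRSD) mesh network. Their main theorem says that, as all relay powers tend to infinity, compress-forward approaches the capacity $C_\infty$ of the channel in which one receiver holds all the antennas. The theorem does not say how much power is needed to come close to $C_\infty$, or whether compress-forward uses that power well. We study these questions through the gap $\Delta$ between $C_\infty$ and the capacity.

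Later work on achievability produced quantize-map-forward \cite{adt} and noisy network coding \cite{nnc}, which come within a constant of the cut-set bound; see also \cite{koe}. These schemes describe the $K$ relay observations separately through the single antenna of the destination. With the usual Gaussian choices, the noisy network coding rate is at least of order $P^{-1/K}$ below $C_\infty$ at relay power $P$ (Section~\ref{sec:cf}). Amplify-forward approaches the broadcast bound in parallel relay networks \cite{sg,ajc}, but these have neither a direct link nor inter-relay links.

Converses stronger than the cut-set bound are known for a single relay. Wu, Barnes and \"Ozg\"ur \cite{wbo} proved that a digital relay link of finite rate never attains $C_\infty$, and Bai, Wu and \"Ozg\"ur \cite{bwo} gave a proof by optimal transport. El Gamal, Gohari and Nair \cite{egn} obtained a bound that also covers the in-band relay. A recent bound for the primitive diamond channel is in \cite{gll}. Single relay bounds can be applied to a mesh network by merging the relays, but they then see only the combined power. If one relay is isolated instead, it receives feedback from the other side of the cut, and these bounds do not allow for that.

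We prove the following for any number of relays. The gains are fixed, the source links and the relay--destination links are nonzero, and the inter-relay gains are arbitrary.
\begin{itemize}
\item $\Delta=\Theta(1/P_{\min})$, uniformly over all relay powers whose minimum $P_{\min}$ is at least one. So relay power of order $1/\epsilon$ is necessary and sufficient to come within $\epsilon$ of $C_\infty$. The Gaussian compression schemes above need a common power of order at least $\epsilon^{-K}$.
\item If $P_1\to\infty$ and $P_j/P_1\to\infty$, however slowly, for every other relay $j$, then $P_1\Delta$ converges to an explicit constant.
\end{itemize}
When several relays have powers comparable to the smallest, we bound the leading constant on both sides but do not determine it.

Our coding schemes start from the observation that the maximal ratio combination of the interference-free received signals is a sum of terms, each known to one node. The terms are large, but they can be reduced modulo a lattice and added by the channel. This builds on modulo-lattice modulation \cite{kz}, its use in parallel relaying \cite{kkez}, lattice computation of linear functions \cite{ng,kp}, and interference neutralization \cite{mdft}. Our converse starts from the coupling argument of \cite{bwo}. We use that argument only to localize the relay observations, and then obtain the sharp constant from a second transport argument applied to the posterior mean of the codeword.

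Section~\ref{sec:model} gives the model, and Section~\ref{sec:ineq} proves the information inequality. Section~\ref{sec:upper} turns it into an upper bound on the capacity. Section~\ref{sec:ach} derives achievable rates. The two sides are combined in Section~\ref{sec:main}, and Section~\ref{sec:concl} describes what remains open.

\section{Channel Model}\label{sec:model}

The relays form the set $\mathcal R=\{1,\dots,K\}$, the destination is node $0$, and $\mathcal N=\{0\}\cup\mathcal R$. The source sends $X$, relay $i$ sends $X_i$, and node $j\in\mathcal N$ receives
\begin{equation}\label{eq:model}
Y_j=U_j+\sum_{i\in\mathcal R}g_{ij}X_i,\qquad U_j=a_jX+Z_j .
\end{equation}
The noises are standard Gaussian and independent over nodes and time. The gains are real, fixed and known to all nodes, and $g_{ii}=0$. We write $b_i=g_{i0}$ and assume throughout that
\begin{equation}\label{eq:assume}
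a_j\neq0\quad(j\in\mathcal N),\qquad b_i\ne0\quad(i\in\mathcal R).
\end{equation}
Each relay input is a function of the strictly earlier outputs of that relay. The destination does not transmit. The expected power, averaged over the block, is at most $1$ at the source and at most $P_i$ at relay $i$. The capacity $C$ is defined with vanishing average error probability, and logarithms are natural. The path loss model of \cite{om}, after normalizing the source power and the noises, is a special case with all link gains positive.

Put
\[
s_j=a_j^2,\qquad s=\sum_{i\in\mathcal R}s_i,\qquad S=s_0+s,\qquad C_\infty=\tfrac12\log(1+S),\qquad \Delta=C_\infty-C .
\]
In this notation, \cite[Theorem 3]{om} states that $\Delta\to0$ as $P_{\min}=\min_iP_i\to\infty$.

Let $\mathbf a=(a_j)_{j\in\mathcal N}$ and $\mathbf g_i=(g_{ij})_{j\in\mathcal N}$, and let $\mathbf a_i$ be $\mathbf a$ with its $i$th entry set to zero. Our bounds involve
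\begin{equation}\label{eq:consts}
\rho=\min_{i\in\mathcal R}b_i^2P_i,\qquad
B=\Big(\sum_{i\in\mathcal R}|b_i|\sqrt{P_i}\Big)^2,\qquad
\Gamma_i=(1+|\mathbf a_i|^2)|\mathbf g_i|^2-\ip{\mathbf a_i}{\mathbf g_i}^2 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and $\Gamma_i\ge|\mathbf g_i|^2>0$. For $V\in\mathbb R^n$, the conditional entropy power is $\mathsf N(V|W)=e^{2h(V|W)/n}/(2\pi e)$.

\section{Finite Resolution Costs Rate for Every Codebook}\label{sec:ineq}

This section proves the inequality behind our converse. A receiver has two noisy observations of a codeword, but sees one of them only with finite resolution. We show that, to leading order, no codebook and no way of processing that observation does better than a Gaussian input with Gaussian quantization.

Fix $t,\tau>0$. In this section $S=t+\tau$ and $A=\sqrt2\,(1+S)/\sqrt{t\tau}$. An \emph{instance} consists of a dimension $n$, a finitely valued $X\in\mathbb R^n$ with $\E|X|^2\le n$, the observations
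\[
V=\sqrt t\,X+Z,\qquad V'=\sqrt\tau\,X+Z',
\]
and a random vector $M$ such that $(X,V')-V-M$ is a Markov chain and $I(V;M|X)<\infty$. Here $Z,Z'$ are standard Gaussian and $X,Z,Z'$ are independent. Define
\[
G=\tfrac12\log(1+S)-\tfrac1nI(X;M,V'),\qquad q=\mathsf N(V|X,M)=e^{-2I(V;M|X)/n}.
\]

\begin{thm}\label{thm:ineq}
(a) Every instance satisfies $q\le A^2G$.

(b) For every $\epsilon>0$ there is $G_0>0$, depending only on $t,\tau,\epsilon$, such that every instance with $G\le G_0$ satisfies
\[
G\ge(1-\epsilon)\frac{tq}{2(1+S)} .
\]
\end{thm}

Part (a) is essentially the argument of \cite{bwo}. Part (b) improves its constant by the factor $(1+S)/\tau$. We need two lemmas. The case of the first in which $\mu$ is the identity appears in \cite{bwo}.

\begin{lem}\label{lem:transport}
Let $V\in\mathbb R^n$ and $W$ be random vectors with $\E|V|^2<\infty$ and $h(V|W)$ finite. One can generate from $(V,W)$ a standard Gaussian vector $\xi$, independent of $W$, such that
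\[
\tfrac1n\E\ip{\xi}{\mu(V)}\ge\sqrt{\mathsf N(V|W)}\,\exp\big(\tfrac1n\E\log\det\nabla\mu(V)\big)
\]
for every $C^1$ map $\mu:\mathbb R^n\to\mathbb R^n$ whose Jacobian is symmetric, bounded and uniformly positive definite.
\end{lem}

\emph{Proof:} Condition on $W=w$. Let $f$ be the conditional density of $V$ and $\varphi$ the standard Gaussian density. By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{vil}, there is a convex function $\phi$ whose gradient $F$ maps $\varphi$ to $f$, and
\[
\varphi(x)=f(F(x))\det H(x)\quad\text{for almost every }x.
\]
Here $H\succeq0$ is the density of the absolutely continuous part of the distributional Hessian of $\phi$. Couple $\xi$ and $V$ by $V=F(\xi)$. These optimal couplings can be chosen measurably in $w$ \cite[Corollary 5.22]{vil2}. Then $\xi$ is independent of $W$, and averaging over $W$ gives
\begin{equation}\label{eq:ma}
\E\log\det H(\xi)=h(V|W)-h(\xi)=\tfrac n2\log\mathsf N(V|W).
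\end{equation}

Fix $w$ again. Let $\mathsf P_\delta$ be the Ornstein--Uhlenbeck semigroup and put $F_\delta=\mathsf P_\delta F$. This map is smooth, lies in the Gaussian Sobolev space $W^{1,2}$, and tends to $F$ in $L^2(\varphi)$ as $\delta\to0$. The singular part of the Hessian of $\phi$ is positive semidefinite, so $\nabla F_\delta\succeq e^{-\delta}\mathsf P_\delta H$. In particular $H\in L^1(\varphi)$, and $\mathsf P_\delta H\to H$ in $L^1(\varphi)$. Gaussian integration by parts gives
\[
\E\ip{\xi}{\mu(F_\delta(\xi))}=\E\tr\big(\nabla\mu(F_\delta)\nabla F_\delta\big)\ge e^{-\delta}\,\E\tr\big(\nabla\mu(F_\delta)\,\mathsf P_\delta H\big).
\]
Since $\nabla\mu$ is bounded and continuous, we may let $\delta\to0$. After averaging over $W$, we get $\E\ip\xi{\mu(V)}\ge\E\tr(\nabla\mu(V)H(\xi))$. Positive semidefinite matrices satisfy $\frac1n\tr(H_1H_2)\ge(\det H_1\det H_2)^{1/n}$. Jensen's inequality and \eqref{eq:ma} finish the proof. \eop

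The second lemma shows that, when $G$ is small, a coarse view of $V$ adds little to $(X,M)$. Its first part is the coupling step of \cite{bwo}. Its second part bounds information by Gaussian width, in the spirit of the minoration method of \cite{liu}.

\begin{lem}\label{lem:width}
Every instance has the following properties.

(i) If $\xi$ is standard Gaussian, jointly distributed with $(X,V,M)$ and independent of $(X,M)$, then $\frac1n\E\ip\xi V\le A\sqrt G$.

(ii) If $\zeta$ is standard Gaussian and independent of $(X,V,M)$, then $\frac1nI(V;\sqrt u\,V+\zeta|X,M)\le A\sqrt{Gu}$ for all $u>0$.
\end{lem}

\emph{Proof:} (i) Let $w=\frac1n\E\ip\xi V=\frac1n\E\ip\xi Z\in[-1,1]$. Put
\[
c=\frac{w\sqrt{t\tau}}{1+S},\qquad \beta=\frac{\sqrt{t\tau}}{1+t},\qquad V''=\sqrt\tau\,X+c\,\xi+\sqrt{1-c^2}\,\xi',
\]
where $\xi'$ is a fresh standard Gaussian vector. Note that $|c|<1/2$. The triple $(X,M,V'')$ has the same law as $(X,M,V')$. Also,
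\[
\tfrac1n\E|V''-\beta V|^2\le(\sqrt\tau-\beta\sqrt t)^2+1+\beta^2-2\beta cw=\frac{1+S}{1+t}(1-2c^2).
\]
Since $I(X;M|V)=0$,
\begin{align*}
I(X;M,V'')&\le I(X;V)+h(V''|V,M)-h(V''|X,V,M)\\
&\le\tfrac n2\log(1+t)+h(V''-\beta V)-h(\sqrt{1-c^2}\,\xi')\\
&\le\tfrac n2\log(1+S)+\tfrac n2\log\frac{1-2c^2}{1-c^2}.
\end{align*}
The last fraction is at most $1-c^2$. Hence $G\ge c^2/2=w^2/A^2$.

(ii) For $x>0$, let $O_x=\sqrt x\,V+\zeta$ and $e(x)=\frac1n\E|V-\E[V|O_x,X,M]|^2$. Let $\tilde V$ be a conditionally independent copy of $V$ given $(O_x,X,M)$. Then $(X,\tilde V,M)$ has the same law as $(X,V,M)$, and
\[
\E\ip\zeta{\tilde V}=\E\ip{O_x-\sqrt x\,V}{\tilde V-V}=\sqrt x\,\E\ip V{V-\tilde V}=n\sqrt x\,e(x).
\]
Part (i), applied to $\tilde V$ and $\zeta$, gives $e(x)\le A\sqrt{G/x}$. By the I-MMSE identity \cite{gsv}, the normalized mutual information in (ii) equals $\frac12\int_0^ue(x)\,dx$, which is at most $A\sqrt{Gu}$. \eop

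\emph{Proof of Theorem~\ref{thm:ineq}:} Apply Lemma~\ref{lem:transport} with $W=(X,M)$ and $\mu$ the identity, and then Lemma~\ref{lem:width}(i). This gives $\sqrt q\le A\sqrt G$, which is (a). In particular $G>0$.

For (b), it suffices to show that $\limsup tq/G\le2(1+S)$ along every sequence of instances with $G\to0$. The dimension may vary along the sequence. Fix $\sigma\in(0,\tau)$ and $\eta,\delta>0$, and put
\[
r=S-\sigma,\qquad m=\frac1{1+r},\qquad u=\frac{\eta^2}G,\qquad \nu=\frac t{ru}\le\frac G{\eta^2}.
\]

\emph{Step 1: side information.} Write $\sqrt\tau\,V'=\sqrt{\tau-\sigma}\,V_a+\sqrt\sigma\,V_b$, where $V_a=\sqrt{\tau-\sigma}\,X+Z_a$ and $V_b=\sqrt\sigma\,X+Z_b$. The vectors $Z_a$, $Z_b$ and $\zeta$ are standard Gaussian, independent of each other and of $(X,V,M)$. Define
\[
\bar V=\frac{\sqrt t\,V+\sqrt{\tau-\sigma}\,V_a}{\sqrt r}=\sqrt r\,X+\bar Z,\qquad W=(M,\,V_a,\,\sqrt u\,V+\zeta).
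\]
Since $\bar V$ is sufficient for $X$ from $(V,V_a)$, we have the Markov chain $X-\bar V-W$. The vector $\bar V+\sqrt\nu\,\zeta$ is a function of $W$. Linear estimation from it shows that $\tilde X=X-\E[X|W]$ satisfies
\begin{equation}\label{eq:mmse}
\tfrac1n\E|\tilde X|^2\le m(1+\nu).
\end{equation}
Therefore
\begin{align*}
I(X;M,V')\le I(X;W,V_b)&=I(X;\bar V)-I(X;\bar V|W)+I(X;V_b|W)\\
&\le\tfrac n2\log\big[(1+r)(1+\sigma m(1+\nu))\big]-I(X;\bar V|W).
\end{align*}
The square bracket equals $1+S+\sigma\nu$. It follows that
\begin{equation}\label{eq:step1}
\tfrac1nI(X;\bar V|W)\le G+\frac{\sigma\nu}2\le G\Big(1+\frac\sigma{2\eta^2}\Big).
\end{equation}
On the other hand, $h(\bar V|W)\ge h(\bar V|W,X)=\frac n2\log\frac tr+h(V|X,M,\sqrt u\,V+\zeta)$. Lemma~\ref{lem:width}(ii) then gives
\begin{equation}\label{eq:ep}
\mathsf N(\bar V|W)\ge\frac{tq}r\,e^{-2A\eta}.
\end{equation}

\emph{Step 2: the posterior covariance is nearly scalar.} Let $\Sigma(v)=\operatorname{Cov}(X|\bar V=v)$, and let $\lambda$ be a uniformly chosen eigenvalue of $\Sigma(\bar V)$. Linear estimation gives $\E\lambda\le m$. The Gaussian maximum entropy bound and $I(X;\bar V,V_b)\ge I(X;M,V')$ give
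\[
\tfrac12\E\log(1+\sigma\lambda)\ge\tfrac1nI(X;V_b|\bar V)\ge\tfrac12\log(1+S)-G-\tfrac12\log(1+r)=\tfrac12\log(1+\sigma m)-G .
\]
Hence $\E\psi(\lambda)\le2G$, where
\[
\psi(x)=\log(1+\sigma m)+\frac{\sigma(x-m)}{1+\sigma m}-\log(1+\sigma x).
\]
This function is strictly convex and nonnegative, and vanishes only at $m$. So $\lambda\to m$ in probability along the sequence. Since $\log(\lambda+\delta)\ge\log\delta$,
\begin{equation}\label{eq:step2}
\liminf\E\log(\lambda+\delta)\ge\log m .
\end{equation}

\emph{Step 3: transport.} Apply Lemma~\ref{lem:transport} to $(\bar V,W)$ and the map $\mu(v)=\E[X|\bar V=v]+\delta\sqrt r\,v$. Its Jacobian is $\sqrt r\,(\Sigma(v)+\delta I)$, which is bounded because $X$ is finitely valued. The chain $X-\bar V-(W,\xi)$ holds and $\xi$ is independent of $W$. So
\[
\kappa:=\tfrac1n\E\ip\xi{\tilde X}=\tfrac1n\E\ip\xi{X}=\tfrac1n\E\ip\xi{\E[X|\bar V]},
\qquad
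\tfrac1n\E\ip\xi{\bar V}=-\tfrac{\sqrt\nu}n\E\ip\xi\zeta\le\sqrt\nu .
\]
Since $r\nu=tG/\eta^2$, the lemma and \eqref{eq:ep} yield
\begin{equation}\label{eq:kappa}
\kappa+\frac{\delta\sqrt{tG}}\eta\ge\sqrt{tq}\;e^{-A\eta}\,e^{\E\log(\lambda+\delta)} .
\end{equation}
Now estimate $\xi$ by $\kappa\tilde X/(m(1+\nu))$. By \eqref{eq:mmse}, the mean square error per coordinate is at most $1-\kappa^2/(m(1+\nu))$. Thus
\begin{equation}\label{eq:step3}
\tfrac1nI(X;\bar V|W)\ge\tfrac1nI(X;\xi|W)=\tfrac1nI(X,W;\xi)\ge\frac{\kappa^2}{2m(1+\nu)} .
\end{equation}
We combine \eqref{eq:step1} and \eqref{eq:step2}--\eqref{eq:step3}, and use $\nu\to0$, to obtain
\[
\limsup\sqrt{\frac{tq}G}\le\frac{e^{A\eta}}m\left[\sqrt{2m\Big(1+\frac\sigma{2\eta^2}\Big)}+\frac{\delta\sqrt t}\eta\right].
\]
The left side does not depend on $\delta,\sigma,\eta$. Let $\delta\to0$ and $\sigma\to0$, and then $\eta\to0$. The right side tends to $\sqrt{2(1+S)}$. \eop

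\section{An Upper Bound on the Capacity of the Mesh Network}\label{sec:upper}

\subsection{Across a General Cut}

At high relay power, a cut with a relay on the source side is not binding in the cut-set bound. It still limits the resolution with which the observations reach the destination, and Theorem~\ref{thm:ineq} converts that limit into a loss of rate.

Fix a code of length $n$ and a nonempty set $\mathcal A\subseteq\mathcal R$. Put $\mathcal B=\mathcal N\setminus\mathcal A$ and $s_{\mathcal A}=\sum_{i\in\mathcal A}s_i$. Signals now denote vectors of length $n$. For $\theta\in(0,1)$, split the direct observation as
\[
U_0=\sqrt{1-\theta}\;U_0'+\sqrt\theta\;U_0'',\qquad U_0'=\sqrt{1-\theta}\,a_0X+Z_0',\qquad U_0''=\sqrt\theta\,a_0X+Z_0'',
\]
with independent standard Gaussian noises. Let $\tilde U=(U_0',U_1,\dots,U_K)$. Put $\tilde a_0=\sqrt{1-\theta}\,a_0$ and $\tilde g_{i0}=b_i/\sqrt{1-\theta}$, and leave the other gains unchanged. We take $\tau=\theta s_0$, $t=S-\tau$, and
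\[
V=\frac1{\sqrt t}\sum_{j\in\mathcal N}\tilde a_j\tilde U_j,\qquad V'=\operatorname{sign}(a_0)\,U_0'',\qquad
M=\Big(\tilde U_j+\sum_{i\in\mathcal A}\tilde g_{ij}X_i\Big)_{j\in\mathcal B}.
\]

By induction over time, all relay inputs are strictly causal functions of $(U_1,\dots,U_K)$. Hence $M$ is a causal function of $\tilde U$. Moreover $\tilde U=\tilde{\mathbf a}V/\sqrt t+Z^\perp$, where $Z^\perp$ is independent of $(X,V,V')$ and is i.i.d.\ Gaussian over time with covariance $I-\tilde{\mathbf a}\tilde{\mathbf a}^{\mathsf T}/t$. So $(X,V')-V-M$ is a Markov chain.

The pair $(M,V')$ determines $U_j+\sum_{i\in\mathcal A}g_{ij}X_i$ for all $j\in\mathcal B$. By another induction over time, it determines the inputs and outputs of all nodes in $\mathcal B$, including $Y_0$. Therefore
\begin{equation}\label{eq:fano}
\tfrac1nI(X;Y_0)\le\tfrac1nI(X;M,V')=C_\infty-G .
\end{equation}
By Fano's inequality, a lower bound on $G$ that holds for all codes is a lower bound on $\Delta$.

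Next we bound $q$. Given $V$ and the past of $\tilde U$, the current symbol of $M$ is a translate of the current symbol of $Z^\perp_{\mathcal B}$. The covariance of the latter has determinant $1-|\tilde{\mathbf a}_{\mathcal B}|^2/t=s_{\mathcal A}/t$. The chain rule gives
\[
h(M|V)\ge\tfrac n2\log\big((2\pi e)^{|\mathcal B|}s_{\mathcal A}/t\big).
\]
Let $D$ be an upper bound, valid for all codes, on the determinant of the time-averaged second moment matrix of the symbols of $M$. Then $h(M)\le\frac n2\log((2\pi e)^{|\mathcal B|}D)$, so $I(V;M)\le\frac n2\log(tD/s_{\mathcal A})$. Since $I(V;M|X)=I(V;M)-I(X;M)$, we have an instance with
\[
q\ge\frac{s_{\mathcal A}}{tD}\,e^{2I(X;M)/n}.
\]
Using $I(X;M)\ge0$ in Theorem~\ref{thm:ineq}(a), we obtain
\begin{equation}\label{eq:conva}
\Delta\ge\frac{\tau s_{\mathcal A}}{2(1+S)^2D}.
\end{equation}
We also have $\frac1nI(X;M)\ge C_\infty-G-\frac12\log(1+\tau)$. Apply Theorem~\ref{thm:ineq}(b), where we may assume $G_0\le\epsilon$. This gives
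\begin{equation}\label{eq:convb}
\Delta\ge\min\Big\{G_0,\ \frac{(1-\epsilon)e^{-2\epsilon}}{1+\tau}\cdot\frac{s_{\mathcal A}}{2D}\Big\},
\end{equation}
with $G_0$ independent of the relay powers.

\subsection{Across the Cuts with One Relay or All Relays}

Let $\mathcal A=\{i\}$. Each symbol of $M$ is $\tilde{\mathbf a}_iX+\tilde{\mathbf g}_iX_i$, restricted to $\mathcal B$, plus noise independent of the current inputs. Let $\Xi$ be the time-averaged second moment matrix of $(X,X_i)$, and let $\Upsilon$ be the Gram matrix of $(\tilde{\mathbf a}_i,\tilde{\mathbf g}_i)$. The determinant to be bounded is $\det(I_2+\Xi\Upsilon)=1+\tr(\Xi\Upsilon)+\det\Xi\det\Upsilon$. So we may take
\[
D=1+\big(|\tilde{\mathbf a}_i|+\sqrt{P_i}\,|\tilde{\mathbf g}_i|\big)^2+P_i\det\Upsilon=\tilde\Gamma_iP_i+O(1+\sqrt{P_i}).
\]
Here $\tilde\Gamma_i$ is given by \eqref{eq:consts} with the modified gains, and $\tilde\Gamma_i\to\Gamma_i$ as $\theta\to0$. This $D$ does not involve the powers of the other relays.

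For $\mathcal A=\mathcal R$, the symbols of $M$ are scalars, and we may take $D=1+\big(|a_0|+\sqrt{B/(1-\theta)}\big)^2$.

In \eqref{eq:conva}, take $\theta=1/2$ and let $\mathcal A$ consist of a relay of least power. In \eqref{eq:convb}, first choose $\theta$ and $\epsilon$ small, and then let $P_{\min}$ grow. We have proved the following theorem.

\begin{thm}\label{thm:conv}
Under \eqref{eq:assume}, there is $c>0$, depending only on the gains, such that $\Delta\ge c/P_{\min}$ whenever $P_{\min}\ge1$. Moreover, as $P_{\min}\to\infty$, uniformly in the ratios of the relay powers,
\[
\Delta\ge(1-o(1))\max\Big\{\max_{i\in\mathcal R}\frac{s_i}{2\Gamma_iP_i},\ \frac s{2B}\Big\}.
\]
\end{thm}

\section{Achievable Rates}\label{sec:ach}

\subsection{With Compression at the Relays}\label{sec:cf}

For comparison, consider the compress-forward rate of \cite[Theorem 2]{om} and the noisy network coding rate of \cite{nnc}. We use independent Gaussian inputs, independent Gaussian quantization noises of variances $Q_i$, and no time sharing. Put $q_i=Q_i/(1+Q_i)$.

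Both rates are at most $\frac12\log(1+S-\sum_is_iq_i)$. In both schemes, a positive rate requires
\[
\sum_i\tfrac12\log\frac1{q_i}\le\tfrac12\log\Big(1+s_0+\sum_ib_i^2P_i\Big).
\]
For compress-forward, this follows from the constraint for the set of all relays, taken as a single part and received at the destination. For noisy network coding, it follows from the cut around the destination. By the inequality of arithmetic and geometric means, every positive rate $R$ given by either scheme satisfies
\begin{equation}\label{eq:cf}
C_\infty-R\ge\frac{\sum_is_iq_i}{2(1+S)}\ge\frac K{2(1+S)}\left(\frac{s_1\cdots s_K}{1+s_0+\sum_ib_i^2P_i}\right)^{1/K}.
\end{equation}

\subsection{With Additive Shares and Arbitrary Relay Powers}\label{sec:shares}

\emph{Shares.} For $\mathbf c\in\mathbb R^{\mathcal N}$, let $U^{\mathbf c}=\sum_jc_jU_j$. Define the shares of $U^{\mathbf c}$ by
\[
\Theta_0^{\mathbf c}=c_0Y_0,\qquad \Theta_i^{\mathbf c}=c_iY_i-\ip{\mathbf c}{\mathbf g_i}X_i\quad(i\in\mathcal R).
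\]
Each node can compute its own share. A relay subtracts the interference that it caused at the other nodes, and leaves the interference that it received in place. By \eqref{eq:model}, whatever the relays transmit,
\begin{equation}\label{eq:shares}
\sum_{j\in\mathcal N}\Theta_j^{\mathbf c}=U^{\mathbf c}.
\end{equation}
The destination wants the sufficient statistic $T=U^{\mathbf a}=SX+\sum_ja_jZ_j$.

\emph{Lattices.} Call a vector \emph{white} if its entries are i.i.d.\ zero mean Gaussian. Its variance and its standard deviation $\sd$ are those of one entry. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$. Erez, Litsyn and Zamir \cite{elz} proved that there are lattices $\Lambda_n\subset\mathbb R^n$ that are simultaneously good for covering, packing and Gaussian channel coding. When they are scaled to covering radius $\sqrt n$, their Voronoi cells $\mathcal V_n$ have the following properties.
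\begin{itemize}
\item[(L1)] $\mathcal V_n$ lies in the closed ball of radius $\sqrt n$ about the origin.
\item[(L2)] For large $n$, the interior of $\mathcal V_n$ contains the closed ball of radius $\sqrt n/3$.
\item[(L3)] A white vector of fixed variance less than one lies in the interior of $\mathcal V_n$ w.h.p.
\end{itemize}
We write $x\bmod\Lambda$ for $x$ minus its nearest point of $\Lambda$.

\emph{Codebooks.} Time is divided into blocks of length $n$, and $[k]$ denotes block $k$. In blocks $1,\dots,\ell$ the source uses independent random codebooks with standard Gaussian entries. It is then silent for a fixed positive number of blocks, so its power constraint holds w.h.p. Over this ensemble, every fixed linear combination of the vectors $U_j[k]$ is white. Relays are silent unless stated otherwise.

Suppose that, for all but a bounded number of $k\le\ell$, the destination w.h.p.\ computes $T[k]+E[k]$. Suppose also that $E[k]$ is white, has variance at most $Q$, and is independent of the codebook, message and noises of block $k$. This is a Gaussian channel with signal to noise ratio at least $S^2/(S+Q)$. Letting $n\to\infty$ and then $\ell\to\infty$ gives
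\begin{equation}\label{eq:Q}
\Delta\le C_\infty-\tfrac12\log\Big(1+\frac{S^2}{S+Q}\Big)=\tfrac12\log\Big(1+\frac{SQ}{S^2+S+Q}\Big)\le\frac Q{2(1+S)} .
\end{equation}

\emph{The scheme.} Assume $\rho>1+s_0$ and choose $\rho'\in(1+s_0,\rho)$. Put
\[
d=\frac{s_0(1+S)}S,\qquad \sigma^2=\frac{s\rho'}{S(\rho'-d)},\qquad \gamma^2=\frac{\rho'-\sigma^2}{S^2+S},\qquad Q=\frac{\sigma^2}{\gamma^2}.
\]
Since $1+s_0-d=s/S$, we have $0<\sigma^2<\rho'$. Also $\gamma^2(S^2+S+Q)=\rho'$. Let $\Lambda=\sqrt\rho\,\Lambda_n$. For $1\le k\le\ell$, relay $i$ sends
\[
X_i[k+1]=b_i^{-1}\big(\gamma\,\Theta_i^{\mathbf a}[k]\bmod\Lambda\big).
\]
This meets its power constraint by (L1). By \eqref{eq:shares},
\begin{equation}\label{eq:cong}
Y_0[k+1]+\gamma\,\Theta_0^{\mathbf a}[k]\equiv\gamma T[k]+U_0[k+1]\pmod\Lambda .
\end{equation}

The destination works backwards from block $\ell$. To start, the relays repeat their last transmission, so that it is sent $\lceil\sigma^{-2}\rceil$ times while the source is silent. The destination averages these blocks and adds independent Gaussian noise to bring the noise variance to exactly $\sigma^2$. It then knows $\gamma(T[\ell]+E[\ell])$ modulo $\Lambda$, where $E[\ell]$ is independent white noise of variance $Q$. The vector $\gamma(T[\ell]+E[\ell])$ is white with variance $\rho'<\rho$. By (L3), reduction modulo $\Lambda$ recovers it w.h.p.

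For $k<\ell$, define recursively
\[
\gamma E[k]=U_0[k+1]-\frac{a_0(1+S)}{S^2+S+Q}\big(T[k+1]+E[k+1]\big).
\]
By induction, $E[k]$ is white and involves only blocks after $k$ and the added noise. Its variance is $Q$, because $U_0$ and $T$ have covariance $a_0(1+S)$, and so the right side has variance
\[
1+s_0-\frac{s_0(1+S)^2}{S^2+S+Q}=1+s_0-d\Big(1-\frac{\sigma^2}{\rho'}\Big)=\frac sS+\frac{d\sigma^2}{\rho'}=\sigma^2 .
\]
Once the destination has $T[k+1]+E[k+1]$, it obtains $\gamma(T[k]+E[k])$ modulo $\Lambda$ from \eqref{eq:cong}, and (L3) applies again. A union bound over the $\ell$ blocks shows that all steps succeed w.h.p.

Finally, $SQ/(S^2+S+Q)=S\sigma^2/\rho'=s/(\rho'-d)$. We substitute this in \eqref{eq:Q} and let $\rho'\to\rho$, which proves the next theorem.

\begin{thm}\label{thm:ach}
Under \eqref{eq:assume}, if $\rho=\min_ib_i^2P_i>1+s_0$, then
\[
C\ge C_\infty-\frac12\log\Big(1+\frac s{\rho-s_0(1+S)/S}\Big).
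\]
\end{thm}

The bound does not involve the inter-relay gains, and it has no explicit dependence on $K$. For example, take $K=4$, all link gains equal to one, and $P_i=10^4$. The loss in Theorem~\ref{thm:ach} is below $0.0002$ nats, while the loss in \eqref{eq:cf} is above $0.023$ nats.

\subsection{With One Weak Relay}

Now let $K\ge2$, and suppose that relays $2,\dots,K$ have much more power than relay $1$. They can then act as extra receive antennas for relay $1$. They can also supply side information that lets it use a larger gain $\gamma$. We deliver both benefits in a single stream, so that a large constant power ratio is enough.

\emph{Two linear combinations.} Let $\mathcal B=\mathcal N\setminus\{1\}$ and $\chi=\ip{\mathbf a_1}{\mathbf g_1}$. Put
\[
\mathbf p=\mathbf a_1-\frac{\chi\,\mathbf g_1}{|\mathbf g_1|^2},\qquad \omega=|\mathbf p|^2,\qquad
d_1=s_1|\mathbf g_1|^2+\chi^2,\qquad \mathbf v=\frac{s_1\mathbf g_1+\chi\,\mathbf a_1}{d_1}.
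\]
Then
\begin{equation}\label{eq:ids}
d_1=|\mathbf g_1|^2(S-\omega),\qquad \Gamma_1=|\mathbf g_1|^2(1+\omega).
\end{equation}
We have $p_1=v_1=0$, $\ip{\mathbf p}{\mathbf g_1}=0$ and $\ip{\mathbf v}{\mathbf g_1}=1$. So \eqref{eq:shares} gives
\begin{equation}\label{eq:pv}
\sum_{j\in\mathcal B}\Theta_j^{\mathbf p}=U^{\mathbf p},\qquad \sum_{j\in\mathcal B}\Theta_j^{\mathbf v}=X_1+U^{\mathbf v}.
\end{equation}
Let $\alpha=\chi/d_1$ and $\beta=(1+S)/(1+\omega)$. The source signal cancels in
\[
N:=U^{\mathbf v}-\alpha T=(s_1U^{\mathbf g_1}-\chi a_1U_1)/d_1.
\]
In blocks $1,\dots,\ell$, the vector $U^{\mathbf p}$ has variance $\omega(1+\omega)$ and covariance $\omega(1+S)$ with $T$. It follows that
\begin{equation}\label{eq:vars}
\sd(N)^2=\frac{s_1}{d_1},\qquad \sd(T-\beta U^{\mathbf p})^2=\frac{(1+S)(S-\omega)}{1+\omega}.
\end{equation}

\emph{Parameters.} Let $c_0$, depending only on the gains, bound the standard deviations of $U_0$, $U^{\mathbf p}$, $U^{\mathbf v}$ and $U_0-b_1U^{\mathbf v}$ in every block. Fix $\eta\in(0,1/2)$, and define $\gamma>0$ by
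\[
\gamma^2=(1-2\eta)^2P_1\,\frac{1+\omega}{(1+S)(S-\omega)} .
\]
Choose positive $L$ and $J$, depending only on $\eta$ and the gains, such that
\[
L\ge\max\{2,2|b_1|\},\qquad \frac{2c_0}L\le\eta\sqrt{\frac{s_1}{d_1}},\qquad \frac{\gamma}{\sqrt{P_1}}\cdot\frac{\beta(K+2)}J\le\frac\eta3 .
\]
Put $c_*=(L+|b_1|)(2Jc_0+K+2)+1$ and $\rho_*=\min_{j\ge2}b_j^2P_j$. We assume
\begin{equation}\label{eq:large}
\eta\sqrt{P_1}>2c_0,\qquad \frac{2c_0|\alpha|}\gamma\le\eta\sqrt{\frac{s_1}{d_1}},\qquad \rho_*\ge9c_*^2P_1 .
\end{equation}
These conditions hold once $P_1$ and all ratios $P_j/P_1$, $j\ge2$, exceed a threshold that depends only on $\eta$ and the gains. Let $\Lambda=\sqrt{P_1}\,\Lambda_n$, with Voronoi cell $\mathcal V$, and let $\Lambda_*=\sqrt{\rho_*}\,\Lambda_n$.

\emph{Encoding.} For $1\le k\le\ell$, relay $1$ sends $X_1[k+1]=\gamma\,\Theta_1^{\mathbf a}[k]\bmod\Lambda$. Each node $j\in\mathcal B$ forms
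\begin{align*}
\Omega_j[k]&=J\sqrt{P_1}\,\Theta_j^{\mathbf p}[k]+\Big(\big(\gamma\,\Theta_j^{\mathbf a}[k]-J\sqrt{P_1}\,\Theta_j^{\mathbf p}[k]\big)\bmod\Lambda\Big),\\
\Phi_j[k]&=\Omega_j[k]+\Theta_j^{\mathbf v}[k+1],
\end{align*}
and we set $\Omega_j[\ell+1]=0$. Each relay $j\ge2$ sends
\[
X_j[k+2]=b_j^{-1}\Big(\big(L\Phi_j[k]+b_1\Omega_j[k+1]\big)\bmod\Lambda_*\Big),\qquad 1\le k\le\ell .
\]
This uses only blocks up to $k+1$. All relay power constraints hold by (L1).

Let $\Phi[k]=\sum_{j\in\mathcal B}\Phi_j[k]$. By \eqref{eq:pv},
\begin{equation}\label{eq:phi}
\Phi[k]=X_1[k+1]+\sum_{j\in\mathcal B}\Omega_j[k]+U^{\mathbf v}[k+1].
\end{equation}
Together with \eqref{eq:shares}, \eqref{eq:pv} and (L1), this gives
\begin{gather}
\Phi[k]\equiv\gamma T[k]+U^{\mathbf v}[k+1]\pmod\Lambda,\label{eq:fine}\\
\big|\Phi[k]-J\sqrt{P_1}\,U^{\mathbf p}[k]-U^{\mathbf v}[k+1]\big|\le(K+1)\sqrt{nP_1}.\label{eq:coarse}
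\end{gather}
Thus $\Phi[k]$ carries $T[k]$ at a fine scale and $U^{\mathbf p}[k]$ at a coarse scale.

\emph{Recovering $\Phi$.} By \eqref{eq:phi}, the vector $Y_0[k+2]+L\Phi_0[k]+b_1\Omega_0[k+1]$, which the destination knows, is congruent modulo $\Lambda_*$ to
\[
\Psi[k]=L\Phi[k]+b_1\Phi[k+1]+W[k+2].
\]
Here $W[k+2]=U_0[k+2]-b_1U^{\mathbf v}[k+2]$ for $k<\ell$, while $\Phi[\ell+1]=0$ and $W[\ell+2]=U_0[\ell+2]$.

By \eqref{eq:coarse}, \eqref{eq:large} and the law of large numbers, $|\Phi[k]|\le(2Jc_0+K+2)\sqrt{nP_1}$ w.h.p. Hence $|\Psi[k]|\le c_*\sqrt{nP_1}\le\sqrt{n\rho_*}/3$ w.h.p., and by (L2) the destination recovers every $\Psi[k]$. It sets $\hat\Phi[\ell+1]=0$ and $\hat\Phi[k]=(\Psi[k]-b_1\hat\Phi[k+1])/L$. Then $\hat\Phi[k]=\Phi[k]+F[k]$, where
\[
F[\ell+1]=0,\qquad F[k]=(W[k+2]-b_1F[k+1])/L .
\]
By induction, $F[k]$ is white, involves only blocks from $k+2$ on, and has $\sd(F[k])\le2c_0/L$.

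\emph{Recovering $T$.} Put $H[k]=U^{\mathbf v}[k+1]+F[k]$. It is white with $\sd(H[k])\le2c_0<\eta\sqrt{P_1}$. By \eqref{eq:coarse}, the estimate $\hat U[k]=\hat\Phi[k]/(J\sqrt{P_1})$ satisfies $|\hat U[k]-U^{\mathbf p}[k]|\le(K+2)\sqrt n/J$ w.h.p. By \eqref{eq:fine},
\[
\hat\Phi[k]-\gamma\beta\hat U[k]\equiv\Big(\gamma\big(T[k]-\beta U^{\mathbf p}[k]\big)+H[k]\Big)+\gamma\beta\big(U^{\mathbf p}[k]-\hat U[k]\big)\pmod\Lambda .
\]
The first term on the right is white, and by \eqref{eq:vars} its standard deviation is less than $(1-\eta)\sqrt{P_1}$. By (L3), it lies in the interior of $(1-\eta)\mathcal V$ w.h.p. The second term has norm at most $\eta\sqrt{nP_1}/3$ w.h.p., so it lies in $\eta\mathcal V$ by (L2). Since $\mathcal V$ is convex, the sum lies in its interior w.h.p. No independence between the two terms is needed.

The destination reduces modulo $\Lambda$, adds back $\gamma\beta\hat U[k]$ and divides by $\gamma$. W.h.p.\ the result is exactly $\tilde T[k]=T[k]+H[k]/\gamma$. For $k<\ell$, it then forms
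\[
\tilde T[k]-\frac\alpha\gamma\tilde T[k+1]=T[k]+\frac1\gamma\Big(N[k+1]+F[k]-\frac\alpha\gamma H[k+1]\Big).
\]
The codeword in block $\ell$ carries no message. The error term above is white and involves only blocks after $k$. By \eqref{eq:vars}, the choice of $L$ and \eqref{eq:large}, its variance is at most $Q=(1+2\eta)^2s_1/(d_1\gamma^2)$. From \eqref{eq:Q} and \eqref{eq:ids},
\[
\Delta\le\Big(\frac{1+2\eta}{1-2\eta}\Big)^2\frac{s_1}{2\Gamma_1P_1}.
\]
Since $\eta$ is arbitrary, we obtain the following theorem for $K\ge2$. For $K=1$ we have $\Gamma_1=b_1^2$, and it follows from Theorem~\ref{thm:ach}.

\begin{thm}\label{thm:weak}
Assume \eqref{eq:assume}. For every $\epsilon>0$ there is $\kappa_0$, depending only on $\epsilon$ and the gains, such that
\[
\Delta\le(1+\epsilon)\frac{s_1}{2\Gamma_1P_1}
\]
whenever $P_1\ge\kappa_0$ and $P_j\ge\kappa_0P_1$ for all $j\ge2$.
\end{thm}

\section{The Capacity of the Gaussian SSMRSD Mesh Network at High Relay Power}\label{sec:main}

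We now compare the two sides. If $\rho\ge2(1+s_0)$, then Theorem~\ref{thm:ach} gives $\Delta\le s/\rho$, because $s_0(1+S)/S<1+s_0$. Otherwise $\Delta\le C_\infty\le2(1+s_0)C_\infty/\rho$. Since $\rho\ge P_{\min}\min_ib_i^2$, the gap is $O(1/P_{\min})$, which matches the order in Theorem~\ref{thm:conv}. For large $\rho$, Theorem~\ref{thm:ach} gives $\Delta\le(1+o(1))s/(2\rho)$. Finally, the constant in Theorem~\ref{thm:weak} equals the constant for relay $1$ in Theorem~\ref{thm:conv}. This proves our main result.

\begin{thm}\label{thm:main}
Consider the Gaussian SSMRSD mesh network \eqref{eq:model} with $K\ge1$ relays and fixed gains. Assume that all source links and all relay--destination links are nonzero. The inter-relay gains are arbitrary.

(i) There are constants $c_1,c_2>0$, depending only on the gains, such that for all relay powers with $P_{\min}\ge1$,
\[
\frac{c_1}{P_{\min}}\le C_\infty-C\le\frac{c_2}{P_{\min}} .
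\]

(ii) As $P_{\min}\to\infty$, uniformly in the ratios of the relay powers,
\[
(1-o(1))\max\Big\{\max_i\frac{s_i}{2\Gamma_iP_i},\ \frac s{2B}\Big\}\le C_\infty-C\le(1+o(1))\frac s{2\rho}.
\]

(iii) If $P_1\to\infty$ and $P_j/P_1\to\infty$ for every $j\ge2$, then
\[
C=\frac12\log(1+S)-\frac{(1+o(1))\,s_1}{2P_1\big[(1+|\mathbf a_1|^2)|\mathbf g_1|^2-\ip{\mathbf a_1}{\mathbf g_1}^2\big]} .
\]
\end{thm}

Part (i) contains the limit found in \cite{om} and shows that it is not attained at any finite power. Together with \eqref{eq:cf}, it shows that for $K\ge2$ and a common relay power $P$, the loss of the schemes of Section~\ref{sec:cf} exceeds the optimal loss by a factor of order at least $P^{1-1/K}$. If all relays reach the destination with the same power, then $B=K^2\rho$. The two constants in (ii) are then within a factor $K^2$, whatever the gains. In (iii), the only relay gains that matter are those of the links leaving the weak relay.

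\section{Conclusion}\label{sec:concl}

In a Gaussian mesh network with nonzero source links and relay--destination links, the capacity approaches the broadcast bound in inverse proportion to the smallest relay power. The exponent does not depend on the number of relays. It is achieved by letting the channel add the relays' shares of one sufficient statistic, without any relay decoding the source or another relay.

When one relay is asymptotically weaker than the rest, the upper and lower bounds agree in their leading constant. For two or more relays with comparable powers, including equal powers, the constant lies between the bounds of Theorem~\ref{thm:main}(ii), and its exact value remains open.

\begin{thebibliography}{99}

\bibitem{om} L. Ong and M. Motani, ``The capacity of the single source multiple relay single destination mesh network,'' arXiv preprint, May 2006.

\bibitem{ceg} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

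\bibitem{kgg} G. Kramer, M. Gastpar and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{wyd} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{adt} A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{nnc} S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{koe} R. Kolte, A. \"Ozg\"ur and A. El Gamal, ``Capacity approximations for Gaussian relay networks,'' arXiv:1407.3841.

\bibitem{sg} B. Schein and R. Gallager, ``The Gaussian parallel relay network,'' in \emph{Proc. IEEE ISIT}, 2000.

\bibitem{ajc} S. Agnihotri, S. Jaggi and M. Chen, ``Amplify-and-forward in wireless relay networks,'' arXiv:1105.2760.

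\bibitem{wbo} X. Wu, L. P. Barnes and A. \"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' arXiv:1701.02043.

\bibitem{bwo} Y. Bai, X. Wu and A. \"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' arXiv:2008.10249.

\bibitem{egn} A. El Gamal, A. Gohari and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139.

\bibitem{gll} D. G\"und\"uz, Y. Liu and Y. Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034.

\bibitem{kz} Y. Kochman and R. Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{kkez} Y. Kochman, A. Khina, U. Erez and R. Zamir, ``Rematch-and-forward: Joint source--channel coding for parallel relaying with spectral mismatch,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

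\bibitem{ng} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' arXiv:0908.2119; and ``The case for structured random codes in network capacity theorems,'' arXiv:0802.0342.

\bibitem{kp} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{mdft} S. Mohajer, S. N. Diggavi, C. Fragouli and D. N. C. Tse, ``Approximate capacity of a class of Gaussian interference-relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{vil} C. Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{vil2} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{liu} J. Liu, ``Minoration via mixed volumes and Cover's problem for general channels,'' \emph{Probab. Theory Related Fields}, 2022.

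\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{elz} U. Erez, S. Litsyn and R. Zamir, ``Lattices which are good for (almost) everything,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\end{thebibliography}

\end{document}
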